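\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\wid}{\mathrm{wid}}

\title{Which Kernels Preserve Bounded Sensitivity\\ to Cumulative Perturbations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamical system has bounded sensitivity if a disturbance displaces its trajectories by at most a constant times the largest norm of the integrated disturbance. Sharifnassab and Golestani proved that convolution with a compactly supported kernel retains this bound up to an additive penalty, and asked for which kernels the penalty can be dropped. We show that in dimension two or more, no such kernel preserves bounded sensitivity for all systems, or even for all (negative) subgradient fields of Lipschitz convex functions.

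Our main result is a single Lipschitz convex function on $\R^3$ whose subgradient field has bounded sensitivity, and loses it under convolution with every kernel that has moments of all orders. For kernels whose support is a ball, this example attains the penalty up to an absolute constant factor. For Gaussian kernels no finite penalty suffices: arbitrarily small perturbations cause arbitrarily large deviations. We complement these examples with two positive results. For continuous fields of at most linear growth on the real line, a kernel with a finite mean preserves bounded sensitivity if and only if it is log-concave. In any dimension, for systems of at most linear growth, every kernel with a finite mean preserves bounded sensitivity in the strong sense.
\end{abstract}

\section{Introduction}

Let $x(\cdot)$ solve $\dot x(t)=f(x(t))$ in $\R^n$, and let $\xt(\cdot)$ start from the same state and solve
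\[
\frac{d}{dt}\xt(t)=f\big(\xt(t)\big)+u(t).
\]
Write $U(t)=\int_0^t u(s)\,ds$. The system has \emph{bounded sensitivity to cumulative perturbations} if
\begin{equation}\label{eq:bs}
\norm{\xt(t)-x(t)}\le C\sup_{\tau\le t}\norm{U(\tau)},
\end{equation}
with one constant $C$ for all initial states, disturbances and times. Such a bound exploits cancellations in $u$, and is therefore well suited to random noise. It holds for the (negative) subgradient field of a convex function with finitely many linear pieces \cite{STG1}, and this leads to fluctuation bounds for Max-Weight scheduling \cite{STG2}. Sharifnassab and Golestani \cite{SG} showed that it fails for some other convex functions.

Since these fields are typically discontinuous, it is natural to smooth them. The convolution $f*h$ with a probability density $h$ is the standard way to do so. It is also the mean drift when $f$ is evaluated at a noisy measurement of the state. By Corollary~1 of \cite{SG}, if $f$ satisfies \eqref{eq:bs} and $h$ vanishes outside the ball of radius $\epsilon$, then the trajectories of $f*h$ satisfy
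\begin{equation}\label{eq:penalty}
\norm{\xt(t)-x(t)}\le C\Big(2\epsilon+\sup_{\tau\le t}\norm{U(\tau)}\Big)+3\epsilon .
\end{equation}
The right-hand side does not tend to zero with the perturbation. The last open problem in \cite{SG} asks for conditions on $h$ under which $f*h$ satisfies a bound of type \eqref{eq:bs} again. We are not aware of earlier results on this problem.

One might expect smoothness, symmetry or log-concavity of $h$ to be enough, at least for convex potentials. We show that for $n\ge2$ no compactly supported kernel works. For $n\ge3$, one Lipschitz convex potential is a counterexample for all of them simultaneously, and indeed for every kernel with moments of all orders. The same potential shows that \eqref{eq:penalty} is tight up to an absolute factor whenever the support of $h$ is the whole ball, and that no finite penalty is valid for a Gaussian kernel.

The mechanism is as follows. The distance to a planar convex set has a sensitivity constant that is controlled by the aspect ratio of the set. A trapezoid with two almost parallel sides does no harm, because a small perturbation cannot bring the state into contact with both of these sides. After convolution with a kernel of matching width, it can. The two sides then push in almost opposite directions, and their small common component carries the state along the whole trapezoid. Much of the work lies in placing trapezoids of all sizes and angles in one convex function without losing \eqref{eq:bs}.

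We also identify two settings in which the penalty can be removed. For continuous scalar fields of at most linear growth, we characterize bounded sensitivity by a condition on the total variation, and deduce that the kernels with a finite mean that preserve it are exactly the log-concave ones. In every dimension, the strong form of bounded sensitivity introduced in \cite{SG} survives convolution with no loss in the constant.

Our scalar result rests on two classical facts: the variation diminishing property of log-concave kernels \cite{Karlin}, and Ibragimov's theorem on unimodality \cite{Ibr}. A related literature shows that in higher dimensions Gaussian smoothing can create new modes; see, e.g., \cite{EFR}. Our counterexamples are of a different nature, since the smoothed potentials remain convex and their flows remain nonexpansive.

Section~\ref{sec:pre} contains definitions and two lemmas. We state the counterexamples in Section~\ref{sec:neg} and the positive results in Section~\ref{sec:pos}. The three theorems are proved in Sections~\ref{sec:pf1}, \ref{sec:pf2} and~\ref{sec:pf3}, with auxiliary proofs in the appendix. Section~\ref{sec:disc} lists some remaining questions.

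\section{Preliminaries}\label{sec:pre}

We use the framework of \cite{STG1,SG}. Norms are Euclidean, and $\ball_r(c)$ is the closed ball with center $c$ and radius $r$. A \emph{dynamical system} is a map $F:\R^n\to2^{\R^n}$ with nonempty values. Throughout, we assume at most linear growth: $\norm{\zeta}\le\Gamma(1+\norm{x})$ for some constant $\Gamma$, all $x$, and all $\zeta\in F(x)$.

\begin{definition}[Perturbed Trajectories]
A \emph{perturbation} is a bounded right-continuous function $U:[0,T]\to\R^n$ with $U(0)=0$. A corresponding \emph{perturbed trajectory} is a function $\xt$ such that
\[
\xt(t)=\xt(0)+\int_0^t\zeta(\tau)\,d\tau+U(t),\qquad t\in[0,T],
\]
where $\zeta$ is integrable and $\zeta(t)\in F(\xt(t))$ almost everywhere. If $U\equiv0$, the trajectory is \emph{unperturbed}.
\end{definition}

\begin{definition}[Sensitivity]
For $\delta>0$, let $\omega_F(\delta)$ be the supremum of $\norm{\xt(T)-x(T)}$ over all $T$, all unperturbed trajectories $x$, and all perturbed trajectories $\xt$ with $\xt(0)=x(0)$ and $\sup\norm{U}\le\delta$. The system has \emph{bounded sensitivity} with constant $C$ if $\omega_F(\delta)\le C\delta$ for all $\delta>0$. It has bounded sensitivity \emph{in the strong sense} with constant $C$ if any two perturbed trajectories with a common initial state satisfy
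\[
\norm{\xt_1(T)-\xt_2(T)}\le C\sup_{t\le T}\norm{U_1(t)-U_2(t)}.
\]
\end{definition}

\begin{definition}[Kernels]
A \emph{kernel} is a probability density $h$ on $\R^n$ with a finite first moment. We always denote by $X$ a random vector such that $-X$ has density $h$. Given a measurable selection $f$ of $F$, we let
\[
(F*h)(x)=\E f(x+X).
\]
If $h$ has compact support, $\wid(h)>0$ is the smallest distance between two parallel hyperplanes that enclose the support.
\end{definition}

The kernels of \cite{SG} are the compactly supported ones, up to a normalization that only rescales time. All of our examples are single-valued almost everywhere, so the choice of $f$ is immaterial for them.

If $\Phi$ is convex, then $F=-\partial\Phi$ is \emph{monotone}, in the sense that $(\zeta-\zeta')^T(x-x')\le0$ for $\zeta\in F(x)$ and $\zeta'\in F(x')$. If $\Phi$ is also Lipschitz, then $F*h$ is bounded, continuous and monotone. Both systems have a unique unperturbed trajectory from each initial state, defined for all $t\ge 0$ \cite{Brezis}. For a monotone system $F$, an unperturbed trajectory $x$ and any absolutely continuous curve $\bar x$, differentiation of $\norm{\bar x-x}$ gives
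\begin{equation}\label{eq:mono}
\norm{\bar x(t)-x(t)}\le\norm{\bar x(0)-x(0)}+\int_0^t\mathrm{dist}\big(\dot{\bar x}(\tau),F(\bar x(\tau))\big)\,d\tau .
\end{equation}

Our lower bounds use perturbations that hold the state at prescribed points. This device appears in the treatment of discrete time systems in \cite{SG}.

\begin{lemma}\label{lem:hold}
For $j=0,\dots,N-1$, let $y^{j+1}=y^j+\tau_j\zeta^j$, where $\tau_j\ge0$, $\zeta^j\in F(q^j)$, and both $y^j$ and $y^{j+1}$ are at distance less than $\delta$ from $q^j$. Let $T=\sum_j\tau_j$, and let $x$ be an unperturbed trajectory on $[0,\infty)$ with $x(0)=y^0$. Then $\omega_F(\delta)\ge\norm{y^N-x(T)}$.
\end{lemma}

\begin{proof}
Let $\xt$ stay at $y^0$ for a time $\eta>0$, with some drift $\zeta\in F(y^0)$. Let it then stay at each $q^j$ in turn for a time $\tau_j$, with drift $\zeta^j$, and set $\xt(T+\eta)=y^N$. While $\xt=q^j$, the perturbation equals $q^j-y-\eta\zeta$ for some $y$ on the segment $[y^j,y^{j+1}]$. At all other times its norm is at most $\eta\norm{\zeta}$. Thus $\omega_F(\delta)\ge\norm{y^N-x(T+\eta)}$ for all small $\eta$, and we let $\eta\to0$.
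\end{proof}

For upper bounds it is convenient to subtract the perturbation. An absolutely continuous curve $y$ is a \emph{$\delta$-path} of $F$ if, for almost every $t$, we have $\dot y(t)\in F(q)$ for some $q\in\ball_\delta(y(t))$. If $\sup\norm U\le\delta$, then $\xt-U$ is a $\delta$-path.

For a nonempty compact convex set $Z\subset\R^2$, let $d_Z$ be the distance to $Z$, let $\pi_Z$ be the projection onto $Z$, and let $F_Z=-\partial d_Z$. An unperturbed trajectory of $F_Z$ moves to the nearest point of $Z$ at unit speed, and stops there.

\begin{lemma}\label{lem:dist}
Suppose that $\ball_r(c)\subseteq Z\subseteq\ball_{Mr}(c)$, with $r\ge0$ and $M\ge1$. Let $y$ be a $\delta$-path of $F_Z$.
\begin{itemize}
\item[(a)] The unperturbed trajectory $x$ with $x(0)=y(0)$ satisfies $\norm{y(t)-x(t)}\le(2M+11)\delta$ for all $t$.
\item[(b)] The distance $\norm{y(t)-c}$ is nonincreasing while it exceeds $(M+1)\delta$.
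\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:dist}.

\section{Convolution in Dimension Two and Higher}\label{sec:neg}

We first construct a potential on $\R^3$ that does not depend on the kernel. We then turn to the plane, where our potential does depend on it.

\subsection{One potential for all kernels with light tails}

Fix $A\ge8$. For $r>0$ and $0<\theta\le1/(2A)$, consider the trapezoid
\[
Z(r,\theta)=\big\{w\in\R^2\ \big|\ -r\le w_1\le Ar,\ \ |w_2|\le r+\theta(w_1+r)\big\}.
\]
It contains the square $[-r,r]^2$ and lies in $\ball_{(A+2)r}(0)$. Let $\mathcal Z$ be the countable family of these trapezoids with rational $r$ and $\theta$, together with their images under the exchange of $w_1$ and $w_2$. Let $Z_1,Z_3,Z_5,\dots$ list every member of $\mathcal Z$ infinitely often, and let $Z_k=\{0\}$ for even $k\ge0$. We write $\psi_k=d_{Z_k}$.

Choose $\rho_k$ so that $\ball_{\rho_k}(0)$ contains $Z_0,\dots,Z_{k+1}$. Let $\lambda_k=2^{-k}$, $S_0=1$, $z_1=0$, and for $k\ge1$,
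\[
S_k=200\,(S_{k-1}+\rho_k),\qquad T_k=S_k/\lambda_k,\qquad z_{k+1}=z_k+T_k .
\]
For $(w,z)\in\R^2\times\R$, define
\begin{equation}\label{eq:Phi}
\Phi(w,z)=\sup_{k\ge0}\phi_k(w,z),\qquad
\phi_k(w,z)=\lambda_k\psi_k(w)-(4+\lambda_k)z-\sum_{j=1}^k\lambda_jz_j .
\end{equation}

As in the rotating example of \cite{SG}, the coordinate $z$ acts as a clock that changes the planar dynamics. Here it takes the state through a sequence of stages, and in stage $k$ the component $w$ is attracted to $Z_k$. The odd stages supply the trapezoids. The even stages send $w$ back to the origin, which prevents errors from accumulating.

\begin{theorem}\label{th:main}
For every $A\ge8$, the function $\Phi$ in \eqref{eq:Phi} is convex and $6$-Lipschitz on $\R^3$, and $F=-\partial\Phi$ has the following properties.
\begin{itemize}
\item[(a)] $F$ has bounded sensitivity, with constant $C=10^5A$.
\item[(b)] For every kernel $h$ with moments of all orders, $F*h$ has unbounded sensitivity.
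\item[(c)] For every compactly supported kernel $h$ and every $\delta>0$,
\[
\omega_{F*h}(\delta)\ge\frac{A}{12}\big(\wid(h)+\delta\big).
\]
\item[(d)] For every Gaussian kernel $h$ and every $\delta>0$, we have $\omega_{F*h}(\delta)=\infty$.
\end{itemize}
The same holds in $\R^n$, $n>3$, with $\Phi$ regarded as a function of the first three coordinates.
\end{theorem}

The proof is given in Section~\ref{sec:pf1}. If the support of $h$ is $\ball_\epsilon(0)$, then Part~(c) and \eqref{eq:penalty} yield
\[
\frac{A}{12}\,(2\epsilon+\delta)\ \le\ \omega_{F*h}(\delta)\ \le\ 10^5A\,(2\epsilon+\delta)+3\epsilon .
\]
Hence, for $C\ge8\cdot10^5$, the bound \eqref{eq:penalty} has the correct order jointly in $C$, $\epsilon$ and $\delta$, whatever the profile of such a kernel. We have made no attempt to optimize the absolute constants.

\subsection{Planar potentials}

In the plane there is no coordinate to spare for a clock. However, once the kernel is fixed, only one width is needed, and all the small angles can be placed along the boundary of a single convex set.

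\begin{theorem}\label{th:plane}
For every compactly supported kernel $h$ on $\R^2$, there is a compact convex set $Z$ such that $F_Z$ has bounded sensitivity with constant $28$, whereas $F_Z*h$ has unbounded sensitivity.
\end{theorem}

The proof is given in Section~\ref{sec:pf2}.

\section{When Convolution Preserves Bounded Sensitivity}\label{sec:pos}

\subsection{Systems on the real line}

In one dimension the answer does depend on the shape of the kernel. We begin with a description of the continuous scalar systems that have bounded sensitivity. We write $f^\pm=\max(\pm f,0)$, and $\Var(f;I)$ for the total variation of $f$ over an interval $I$.

\begin{lemma}\label{lem:line}
A continuous function $f:\R\to\R$ of at most linear growth has bounded sensitivity if and only if there is a constant $M$ such that, for all $x\in\R$,
\begin{equation}\label{eq:var}
\Var\big(f^+;[x,\infty)\big)\le Mf^+(x),\qquad
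\Var\big(f^-;(-\infty,x]\big)\le Mf^-(x).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:line}. Condition \eqref{eq:var} does not require $f$ to be monotone. It does imply that $\{f>0\}=(-\infty,b)$ and $\{f<0\}=(b',\infty)$ for some $-\infty\le b\le b'\le\infty$.

\begin{theorem}\label{th:line}
For a kernel $h$ on $\R$, the following are equivalent.
\begin{itemize}
\item[(i)] Whenever a continuous $f:\R\to\R$ of at most linear growth has bounded sensitivity, so does $f*h$.
\item[(ii)] $h$ agrees almost everywhere with a log-concave function.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:pf3}. In particular, Gaussian smoothing preserves bounded sensitivity for these systems, in contrast with Theorem~\ref{th:main}(d).

\subsection{Sensitivity in the strong sense}

\begin{proposition}\label{prop:strong}
If $F$ has bounded sensitivity in the strong sense with constant $C$, then so does $F*h$, for every kernel $h$.
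\end{proposition}

The proof is in Appendix~\ref{app:strong}. It follows that the systems in Theorems~\ref{th:main} and~\ref{th:plane} have bounded sensitivity, but not in the strong sense. Whether the two notions differ was also left open in \cite{SG}.

\section{Proof of Theorem~\ref{th:main}}\label{sec:pf1}

We first describe the stages, and then prove Part (a). The remaining parts follow from one lower bound, stated in terms of the quantiles of the kernel.

\subsection{The stages}

For $k\ge1$ we have $\phi_k-\phi_{k-1}=\lambda_k\sigma_k$, where
\[
\sigma_k(w,z)=z-z_k+\psi_k(w)-2\psi_{k-1}(w)
\]
is a $4$-Lipschitz function. The numbers $\psi_{k-1}(w)$, $\psi_k(w)$ and $\psi_{k+1}(w)$ all lie in $[\norm w-\rho_k,\norm w]$, and $T_k\ge200\rho_k$. Therefore,
\begin{equation}\label{eq:gap}
\sigma_k-\sigma_{k+1}=T_k+3\psi_k-2\psi_{k-1}-\psi_{k+1}\in[T_k/2,\,2T_k].
\end{equation}
Thus $\sigma_k$ decreases to $-\infty$ as $k$ grows, uniformly on bounded sets. With the convention $\sigma_0=\infty$, define the \emph{stage} $\kappa(x)$ of a point $x$ as the unique $k$ with $\sigma_k(x)\ge0>\sigma_{k+1}(x)$.

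The supremum in \eqref{eq:Phi} is locally a finite maximum. It is attained at $k=\kappa(x)$, also at $\kappa(x)-1$ if $\sigma_{\kappa(x)}(x)=0$, and at no other index. Hence $\Phi$ is finite and convex, and $F(x)$ is the convex hull, over the maximizing indices $k$, of the sets
\[
F_k(w,z)=\big(\lambda_kF_{Z_k}(w)\big)\times\{4+\lambda_k\}.
\]
For $k\ge m$, these sets lie in the convex set $\mathcal K_m=\ball_{\lambda_m}(0)\times[4,4+\lambda_m]$, whose diameter is at most $3\lambda_m$. In particular, all drifts lie in $\mathcal K_0$, and $\Phi$ is $6$-Lipschitz.

\begin{claim}\label{cl:stage}
If $\norm{q-y}\le D$, then the Hausdorff distance between $F(q)$ and $F_{\kappa(y)}(q)$ is at most
\[
e_D(y)=6\sum_{j\ge1}\lambda_j\,\mathbf 1\big\{|\sigma_j(y)|\le4D\big\}.
\]
\end{claim}

\begin{proof}
If $|\sigma_j(y)|>4D$ for all $j$, then each $\sigma_j(q)$ is nonzero and has the sign of $\sigma_j(y)$, so the two sets coincide. Otherwise, let $m$ be the least index with $|\sigma_m(y)|\le4D$. For $j<m$, \eqref{eq:gap} gives $\sigma_j(y)>-4D$, so that $\sigma_j(y)>4D$ and $\sigma_j(q)>0$. Then $\kappa(y)$ and the maximizing indices at $q$ are all at least $m-1$. Both sets therefore lie in $\mathcal K_{m-1}$, whose diameter is at most $6\lambda_m$.
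\end{proof}

\subsection{Proof of Part (a)}

Consider a perturbed trajectory $\xt$ with $\sup\norm U\le\delta$, and the unperturbed trajectory $x$ with the same initial state. Let $y=\xt-U$. Since $\dot y\in\mathcal K_0$,
\begin{equation}\label{eq:rate}
1\le\frac{d}{dt}\sigma_j\big(y(t)\big)\le8\qquad\text{for all $j\ge1$ and almost all $t$.}
\end{equation}
Consequently, $|\sigma_j(y(t))|\le4D$ holds for a total time of at most $8D$, and
\begin{equation}\label{eq:eint}
\int_0^Te_D\big(y(t)\big)\,dt\le48D\qquad\text{for every }D>0 .
\end{equation}
Moreover, $k(t)=\kappa(y(t))$ runs through consecutive values $k_0,k_0+1,\dots$. By \eqref{eq:gap} and \eqref{eq:rate}, each stage $k>k_0$ lasts for a time between $T_k/16$ and $2T_k$, except that the last one may be cut short at time $T$.

We introduce two curves that start at $y(0)$ and follow the schedule $k(t)$. Let $\hat y$ be the curve whose velocity is the point of $F_{k(t)}(\xt(t))$ nearest to $\dot y(t)$. Let $\bar x$ solve $\dot{\bar x}\in F_{k(t)}(\bar x)$. By Claim~\ref{cl:stage} and \eqref{eq:eint},
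\begin{equation}\label{eq:yhat}
\norm{\hat y-y}\le48\delta,\qquad\norm{\hat y-\xt}\le\gamma,\quad\text{where }\gamma=49\delta .
\end{equation}

\begin{claim}\label{cl:sched}
$\norm{\hat y(t)-\bar x(t)}\le25A\gamma$ for all $t\in[0,T]$.
\end{claim}

\begin{proof}
The third coordinates of the two curves agree. Let $\hat w$ and $\bar w$ be their planar components, and let $\Delta=\norm{\hat w-\bar w}$. Within stage $k$, use $\lambda_kt$ as the time variable. Then $\hat w$ is a $\gamma$-path of $F_{Z_k}$, and $\bar w$ is an unperturbed trajectory of $F_{Z_k}$. A complete stage $k>k_0$ now lasts between $S_k/16$ and $2S_k$.

Apply Lemma~\ref{lem:dist}(a), with $M=A+2$, and then \eqref{eq:mono}. This shows that during any one stage, $\Delta$ exceeds its value at the start of that stage by at most $(2A+15)\gamma\le4A\gamma$. In particular, $\Delta\le4A\gamma$ throughout stage $k_0$. Let $R$ be the value of $\norm{\bar w}$ at the end of that stage, and let $K$ be the first index larger than $k_0$ with $S_K\ge R/10$. We follow the curves through three periods, stopping when time $T$ is reached.

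\emph{Stages $k_0<k<K$, if any.} Their total duration is at most $2\sum_{k<K}S_k\le R/4$, and $\rho_k\le R/2000$ for each of them. Hence $\psi_k(\bar w)\ge R/2$ throughout. For any $q$ and any $\nu\in\partial\psi_k(q)$ we have $\psi_k(q)\nu=q-\pi_{Z_k}(q)$. Both this vector and $\psi_k(q)$ are $1$-Lipschitz functions of $q$, so
\[
\psi_k(\bar w)\,\norm{\nabla\psi_k(\bar w)-\nu}\le2\norm{q-\bar w}.
\]
It follows that $\dot\Delta\le(4/R)(\Delta+\gamma)$. Thus $\Delta+\gamma$ grows by a factor of less than $3$ over the whole period, and $\Delta\le(12A+2)\gamma$.

\emph{Stages $K$, $K+1$ and $K+2$.} Each adds at most $4A\gamma$, so $\Delta\le(24A+2)\gamma\le25A\gamma$. The norm of $\bar w$ never increases, because $0\in Z_k$ for all $k$. One of the indices $K+1$ and $K+2$ is even, and that stage lasts at least $200S_K/16\ge R$. During it, $\bar w$ reaches the origin.

\emph{Later stages.} Now $\bar w=0$ and $\Delta=\norm{\hat w}$. By Lemma~\ref{lem:dist}(b), $\Delta$ cannot increase while it exceeds $(A+3)\gamma$. The bound $25A\gamma$ therefore persists.
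\end{proof}

By \eqref{eq:yhat} and Claim~\ref{cl:sched}, we have $\norm{\bar x-y}\le D$, where $D=25A\gamma+48\delta\le1231A\delta$. Claim~\ref{cl:stage} then gives $\mathrm{dist}(\dot{\bar x},F(\bar x))\le e_D(y)$. From \eqref{eq:mono} and \eqref{eq:eint} we obtain $\norm{\bar x-x}\le48D$. Hence
\begin{equation}\label{eq:final}
\norm{\xt-x}\le\delta+49D\le7\cdot10^4A\delta,
\end{equation}
which proves Part (a).

\subsection{A lower bound in terms of quantiles}

Fix a kernel $h$, and let $G=F*h$. For $\mu\in(0,1/4]$ and $i=1,2$, let $a_i(\mu)$ be the smallest number and $b_i(\mu)$ the largest number such that
\[
\Prob\big(X_i\le a_i(\mu)\big)=\Prob\big(X_i\ge b_i(\mu)\big)=\mu .
\]
Let $W(\mu)=\max_{i=1,2}\big(b_i(\mu)-a_i(\mu)\big)>0$. The intervals $[a_i(\mu),b_i(\mu)]$ expand as $\mu$ decreases. The next lemma applies whenever the tail mass falls by a large factor over a distance of order $\delta$.

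\begin{lemma}\label{lem:quant}
Let $\mu\in(0,1/4]$, $\delta>0$, $W=W(\mu)$, and
\[
\mu'=\frac{\delta\,\mu}{320A\,(W+\delta)} .
\]
If $W(\mu')\le W+\delta$, then $\omega_G(3\delta)\ge A(W+\delta)/4$.
\end{lemma}

\begin{proof}
Adding a constant to $X$ only translates $G$. We may thus assume that both intervals $[a_i(\mu'),b_i(\mu')]$ are centered at zero. We also assume that $W=b_2(\mu)-a_2(\mu)$. In the other case the same argument applies with the first two coordinates exchanged, since $\mathcal Z$ is invariant under this exchange.

Choose rational numbers
\[
r\in\Big[\frac{W+\delta}2,\ \frac W2+\delta\Big],\qquad
\theta\in\Big[\frac{\delta}{8Ar},\ \frac{\delta}{4Ar}\Big].
\]
Then $\delta\le2r$, $\theta\le1/(2A)$ and $\mu'\le\theta\mu/40$. Let $Z=Z(r,\theta)$, $X'=(X_1,X_2)$, and $\mathcal E=\{X'\in[-r,r]^2\}$. By the hypothesis, $b_2(\mu)=a_2(\mu)+W\ge(W-\delta)/2\ge r-3\delta/2$, and symmetrically for $a_2(\mu)$. Thus
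\begin{equation}\label{eq:tails}
\Prob(\mathcal E^c)\le4\mu',\qquad\Prob\big(\pm X_2\ge r-3\delta/2\big)\ge\mu .
\end{equation}

\emph{The planar drift.} Let $g(q)=-\E\nabla d_Z(q+X')$. Since $[-r,r]^2\subseteq Z$, we have $\norm{g(0)}\le4\mu'$.

Now let $q=(s,2\delta)$ with $0\le s\le(A-2)r$. On $\mathcal E$, the point $p=q+X'$ satisfies $-r\le p_1\le(A-1)r$ and $-r<p_2\le r+2\delta$. At such a $p_1$, the upper side of $Z$ has height between $r$ and $r+\delta/4$. So either $p\in Z$, or $p$ lies above that side by at most $2\delta$. In the latter case, the foot of the perpendicular from $p$ to the line of that side has its first coordinate in $[p_1,p_1+2\theta\delta]\subseteq[-r,Ar]$. The foot thus belongs to $Z$, and
\[
-\nabla d_Z(p)=(\theta,-1)/\sqrt{1+\theta^2}.
\]
On $\mathcal E$, this case occurs whenever $X_2\ge r-3\delta/2$. The point $(s,-2\delta)$ is treated symmetrically. By \eqref{eq:tails}, $g(s,\pm2\delta)$ is therefore within $4\mu'$ of a vector $\beta\,(\theta,\mp1)$ with
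\[
\beta\ge(\mu-4\mu')/\sqrt{1+\theta^2}\ge3\mu/4 .
\]

\emph{The choice of a stage.} Take a large $k$ with $Z_k=Z$, and consider the cylinder
\[
\Omega_k=\big\{(q,z)\ \big|\ \norm q\le2Ar,\ \ |z-z_k-T_k/2|\le T_k/8\big\}.
\]
Since $0\le\psi_j(q)\le\norm q$ for all $j$, we have $\sigma_k\ge T_k/4$ and $\sigma_{k+1}\le-T_k/4$ on $\Omega_k$, once $k$ is large. For $x=(q,z)\in\Omega_k$, it follows that $F(x+X)=F_k(x+X)$ unless $\norm X\ge T_k/16$. By Markov's inequality,
\[
\big\lVert G(q,z)-\big(\lambda_kg(q),\,4+\lambda_k\big)\big\rVert
\le\frac{48\,\E\norm X}{T_k}=\lambda_k\frac{48\,\E\norm X}{S_k}\le\lambda_k\mu'
\]
for large $k$. Let $v=\lambda_k\theta\mu/8$, so that $5\lambda_k\mu'\le v$. At points of $\Omega_k$, and for $0\le s\le(A-2)r$, we obtain
\begin{gather}
\norm{G(0,0,z)-(0,0,4+\lambda_k)}\le v,\label{eq:slow}\\
G_1(s,\pm2\delta,z)\ge5v,\qquad -1\le\pm G_2(s,\pm2\delta,z)\le0 .\label{eq:fast}
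\end{gather}
Let $\tau=\delta/10$. Since $vT_k=\theta\mu S_k/8\to\infty$, we may also assume that
\begin{equation}\label{eq:long}
Ar/v+5\tau\le T_k/8 .
\end{equation}

\emph{The two trajectories.} Starting from $y^0=(0,0,z_k+T_k/2)$, let
\[
q^j=(y_1^j,\ \pm2\delta,\ y_3^j),\qquad y^{j+1}=y^j+\tau G(q^j),
\]
where the sign is positive if and only if $y_2^j\ge0$. We stop at the first index $N$ with $y_1^N\ge(A-2)r$. As long as $q^j\in\Omega_k$, \eqref{eq:fast} shows that $|y_2^j|$ remains at most $\tau$, and that each step increases the first coordinate by at least $5v\tau$. Each step increases the third coordinate by at most $5\tau$. By \eqref{eq:long} and induction, $q^j\in\Omega_k$ for all $j<N$, and $T=N\tau$ satisfies
\[
5vT\le y_1^N,\qquad 5T\le T_k/8 .
\]
Both $y^j$ and $y^{j+1}$ are within $2\delta+6\tau<3\delta$ of $q^j$.

Let $x$ be the unperturbed trajectory of $G$ from $y^0$. The vertical line $y^0+(0,0,4+\lambda_k)t$ stays in $\Omega_k$ for $t\le T$. Comparing $x$ with this line by means of \eqref{eq:mono} and \eqref{eq:slow}, we find $x_1(T)\le vT\le y_1^N/5$. Lemma~\ref{lem:hold} now gives
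\[
\omega_G(3\delta)\ge\tfrac45(A-2)r\ge\tfrac35Ar\ge A(W+\delta)/4 .\qedhere
\]
\end{proof}

\subsection{Proof of Parts (b), (c) and (d)}

For Part (b), fix $\eta>0$ and let $\alpha=\eta/(320A(1+\eta))$. With $\delta=\eta W(\mu)$, the hypothesis of Lemma~\ref{lem:quant} reads $W(\alpha\mu)\le(1+\eta)W(\mu)$. If it failed for all $\mu$, we would have $W(\alpha^j/4)\ge(1+\eta)^jW(1/4)$ for all $j$. However, Markov's inequality gives $W(\mu)\le2(\E\norm X^p/\mu)^{1/p}$ for every $p\ge1$, which is a contradiction once $\alpha^{-1/p}<1+\eta$. Hence the lemma applies for some $\mu$, and $\omega_G(3\delta)/(3\delta)\ge A/(12\eta)$. Since $\eta$ is arbitrary, $G$ has unbounded sensitivity.

For Part (c), note that as $\mu\to0$, $W(\mu)$ increases to a finite limit $W_0\ge\wid(h)$. For any $\delta>0$, the lemma therefore applies for all small $\mu$, and $\omega_G(3\delta)\ge A(W_0+\delta)/4$. We then replace $\delta$ by $\delta/3$.

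For Part (d), let $Q$ be the standard normal tail function, and let $s_0$ be the larger of the standard deviations of $X_1$ and $X_2$. For $\mu=Q(t)\le1/4$ we have $W(\mu)=2s_0t$. Fix $\delta>0$, and let $u=\delta/(2s_0)$. For all large $t$,
\[
Q(t+u)\le e^{-tu}Q(t)\le\frac{\delta\,Q(t)}{320A(2s_0t+\delta)}=\mu' ,
\]
so that $W(\mu')\le2s_0(t+u)=W(\mu)+\delta$. The lemma gives $\omega_G(3\delta)\ge As_0t/2$ for all large $t$, and thus $\omega_G(3\delta)=\infty$.

Finally, let $n>3$. The extra coordinates have zero drift and add at most $\delta$ to \eqref{eq:final}. The field $F*h$ depends only on the marginal of $h$ on the first three coordinates. This marginal inherits each of the hypotheses in (b)--(d), and in (c) its width is at least $\wid(h)$. This completes the proof of the theorem. \qed

\section{Proof of Theorem~\ref{th:plane}}\label{sec:pf2}

We may rotate and rescale the plane, and add a constant to $X$. We can thus assume that the support of $X$ has diameter $1$ and contains the points $(0,0)$ and $(0,-1)$. Almost surely, $X$ is within distance $1$ of both points, so
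\begin{equation}\label{eq:supp}
|X_1|\le1,\qquad-1\le X_2\le-X_1^2/2 .
\end{equation}
For $k\ge1$, let $s_k=8^{-k}$, $\delta_k=s_k/(40k)$, and
\[
\mu_k=\min\big\{\Prob(\norm X<\delta_k),\ \Prob(X_2<-1+\delta_k)\big\}>0 .
\]
Since $\Prob(X_2\ge0)=0$, we can choose a decreasing sequence $\theta_k\in(0,\delta_k]$ such that
\begin{equation}\label{eq:theta}
\Prob(X_2>-\theta_k)\le\mu_k^2/16 .
\end{equation}
Let $c:\R\to\R$ be the convex function that vanishes on $[0,\infty)$, has slope $-\theta_k$ on $(-s_k,-s_{k+1})$, and has slope $-\theta_1$ on $(-\infty,-s_1)$. Its slope at any $u<0$ has magnitude at most $|u|/4$. Hence
\begin{equation}\label{eq:c}
0\le c(u)\le u^2/8\ \text{ for all }u,\qquad c(u)\le\theta_k\ \text{ for }u\ge-s_k .
\end{equation}
Define
\[
Z=\big\{w\in\R^2\ \big|\ |w_1|\le3,\ \ -1\le w_2\le-c(w_1)\big\}.
\]
Since $c\le3\theta_1<0.01$ on $[-3,3]$, the set $Z$ lies between the balls of radii $0.4$ and $3.2$ around $(0,-1/2)$. By Lemma~\ref{lem:dist}(a) with $M=8$, $F_Z$ has bounded sensitivity with constant $27+1=28$.

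Let $G=F_Z*h$. Consider a point $x$ with $|x_1|\le1$ and $x_2\le1/2$, and let $p=x+X$, so that $|p_1|\le2$. If $p$ lies below $Z$, its drift under $F_Z$ is $(0,1)$. If $p$ lies above $Z$, then $d_Z(p)<1$, and its drift is
\begin{equation}\label{eq:above}
\frac{(\theta,-1)}{\sqrt{1+\theta^2}},\qquad\text{where }-\theta\in\partial c(u)\text{ for some }u\in[p_1,\,p_1+d_Z(p)].
\end{equation}
In particular, $G_1(x)\ge0$. If $x_2\ge0$, then $p$ is not below $Z$, and $G_2(x)\le0$.

Fix $k$, and let $v=\theta_k\mu_k^2/16$.

\emph{The unperturbed trajectory.} Suppose that $-s_k/2\le x_1\le1$ and $x_2\le0$. If $p_1\le-s_k$, then $X_1\le p_1/2$, and \eqref{eq:supp} and \eqref{eq:c} give $p_2\le X_2\le-p_1^2/8\le-c(p_1)$. Therefore,
\begin{equation}\label{eq:only}
p\text{ lies above }Z\quad\Longrightarrow\quad p_1>-s_k\ \text{ and }\ X_2\ge p_2>-\theta_k .
\end{equation}
In this case $\theta\le\theta_k$ in \eqref{eq:above}, and so $G_1(x)\le v$ by \eqref{eq:theta}. Let $x(\cdot)$ be the unperturbed trajectory of $G$ from $(-s_k/2,0)$. Until $x_1$ reaches $1$, the signs of $G$ found above keep $x_1$ nondecreasing and $x_2\le0$. Hence $\dot x_1\le v$ up to that time.

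\emph{The perturbed trajectory.} Let $s\in[-s_k/2,-s_k/4]$. For $x=(s,-\delta_k)$ we have $p_2\le-\theta_k$, so by \eqref{eq:only} the point $p$ is never above $Z$. Thus $G(s,-\delta_k)=(0,m)$ with $m\ge\mu_k$. For $x=(s,\delta_k)$ and $\norm X<\delta_k$, the point $p$ is above $Z$ and $d_Z(p)\le2\delta_k$. Then $u\le-s_k/4+3\delta_k<-s_{k+1}$ in \eqref{eq:above}, so that $\theta\ge\theta_k$. It follows that
\[
G_1(s,\delta_k)\ge\theta_k\mu_k/2,\qquad-1\le G_2(s,\delta_k)\le0 .
\]

We apply Lemma~\ref{lem:hold} to a sequence of cycles, starting from $(-s_k/2,0)$. Let $\tau=\delta_k/2$. In a cycle that starts at $y=(s,0)$, we use the point $q=(s,\delta_k)$ for a time $\tau$, and then the point $q=(s,-\delta_k)$ until $y_2$ returns to zero. Throughout the cycle, $\norm{q-y}\le\delta_k+\tau<2\delta_k$. The cycle lasts at most $2\tau/\mu_k$, and it increases $y_1$ by an amount between $\tau\theta_k\mu_k/2$ and $\tau$. The average speed of $y_1$ is thus at least $4v$.

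We stop after the first cycle that brings the total increase $\ell$ of $y_1$ to at least $s_k/4$. By then $x_1$ has increased by at most $\ell/4$. Hence
\[
\omega_G(2\delta_k)\ge3\ell/4\ge s_k/8=5k\,\delta_k .
\]
Since $k$ is arbitrary, $G$ has unbounded sensitivity. \qed

\section{Proof of Theorem~\ref{th:line}}\label{sec:pf3}

If $f$ is continuous and of at most linear growth, so is $f*h$. Lemma~\ref{lem:line} thus applies to both.

Suppose that $h$ is log-concave and that $f$ satisfies \eqref{eq:var}. Write $f*h=P-N$, where $P=f^+*h$ and $N=f^-*h$. Averaging \eqref{eq:var} over translates gives
\begin{equation}\label{eq:varP}
\Var\big(P;[x,\infty)\big)\le MP(x).
\end{equation}
In particular, $P\le(M+1)P(x)$ on $[x,\infty)$. For $x<x'$ and $u<u'$, log-concavity implies
\[
h(x-u)\,h(x'-u')\ge h(x'-u)\,h(x-u').
\]
We multiply by $f^+(u)f^-(u')$, which vanishes unless $u<u'$, and integrate. This is the usual variation diminishing argument \cite{Karlin}, and it yields $P(x)N(x')\ge P(x')N(x)$. Let $\chi=(1-N/P)^+$ where $P>0$, and $\chi=0$ elsewhere. Then $\chi$ is nonincreasing, and $(f*h)^+=P\chi$. By \eqref{eq:varP},
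\[
\Var\big(P\chi;[x,\infty)\big)\le\chi(x)\,MP(x)+(M+1)P(x)\,\chi(x)=(2M+1)\,(f*h)^+(x).
\]
The negative part is handled by reflection. Thus $f*h$ satisfies \eqref{eq:var}, and (ii) implies (i).

For the converse, recall that a distribution on $\R$ is \emph{unimodal} if its distribution function is convex to the left of some point and concave to its right. Ibragimov's theorem \cite{Ibr} states that a nondegenerate distribution has a unimodal convolution with every unimodal distribution if and only if it has a log-concave density.

Assume (i). Let $\varphi$ be a smooth, compactly supported, unimodal density with mode $c$. For $\eta>0$, let $f(x)=\varphi'(x)-\eta(x-c)$. This function is Lipschitz, has the sign of $c-x$, and satisfies $|f(x)|\ge\eta|x-c|$. It therefore satisfies \eqref{eq:var}. By (i), so does
\[
(f*h)(x)=(\varphi*h)'(x)-\eta\,(x+\E X-c).
\]
Hence $f*h$ is never positive to the right of a point where it is negative. Letting $\eta\to0$, we see that the same is true of $(\varphi*h)'$, so $\varphi*h$ is unimodal. Densities such as $\varphi$ are weakly dense among unimodal distributions, and weak limits of unimodal distributions are unimodal \cite{DJ}. The convolution of $h$ with any unimodal distribution is thus unimodal, and (ii) follows from Ibragimov's theorem. \qed

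\section{Discussion}\label{sec:disc}

In dimension at least two, no condition on a compactly supported kernel alone removes the additive penalty in \eqref{eq:penalty}, even for Lipschitz convex potentials. In dimension at least three, the penalty has the right order for kernels whose support is a ball, and it has no finite counterpart for Gaussian kernels. Thus, to smooth such a system safely one has to assume more about the system itself, for instance bounded sensitivity in the strong sense. We close with questions that our methods leave open.

\begin{itemize}
\item Heavy tails: Lemma~\ref{lem:quant} gives unbounded sensitivity when the tail mass of the kernel drops sharply over a relatively short distance. This does not happen for a Student density, for example. We do not know whether such kernels preserve bounded sensitivity for Lipschitz convex potentials.

\item The plane: The set in Theorem~\ref{th:plane} depends on the kernel, and the proof uses compact support. We do not know whether one planar convex potential can serve for all compactly supported kernels, or whether the conclusion of Theorem~\ref{th:main}(d) can hold for one.

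\item Bounded trajectories: The trajectories in Theorem~\ref{th:main} escape to infinity, and smaller perturbations are exploited in later stages. It would be interesting to find a potential with a compact set of minimizers that satisfies Parts (a) and (b).
\end{itemize}

\begin{thebibliography}{9}
\bibitem{STG1} A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, ``Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems,'' arXiv:1807.08139, 2018.
\bibitem{STG2} A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, ``Fluctuation bounds for the Max-Weight policy, with applications to state space collapse,'' arXiv:1810.09180, 2018.
\bibitem{SG} A. Sharifnassab and S. J. Golestani, ``When do trajectories have bounded sensitivity to cumulative perturbations?,'' arXiv:1905.11746, 2019.
\bibitem{Karlin} S. Karlin, \emph{Total Positivity, Vol.~I}. Stanford University Press, 1968.
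\bibitem{Ibr} I. A. Ibragimov, ``On the composition of unimodal distributions,'' \emph{Theory of Probability and Its Applications}, vol.~1, pp.~255--260, 1956.
\bibitem{EFR} H. Edelsbrunner, B. T. Fasy, and G. Rote, ``Add isotropic Gaussian kernels at own risk: More and more resilient modes in higher dimensions,'' \emph{Discrete \& Computational Geometry}, vol.~49, 2013.
\bibitem{Brezis} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{DJ} S. Dharmadhikari and K. Joag-Dev, \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.
\bibitem{Tanaka} H. Tanaka, ``Stochastic differential equations with reflecting boundary condition in convex regions,'' \emph{Hiroshima Mathematical Journal}, vol.~9, pp.~163--177, 1979.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:dist}}\label{app:dist}

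Write $\dot y\in F_Z(q)$, with $\norm{q-y}\le\delta$. We start with two observations. The first is the interior ball argument that is familiar from reflection in convex domains \cite{Tanaka}.

\begin{itemize}
\item[(I)] If $\ball_\delta(a)\subseteq Z$, then $\norm{y-a}$ is nonincreasing. Indeed, the point $a+q-y$ lies in $Z$ and admits the drift $0$. Monotonicity, applied to this point and $q$, gives $\dot y^T(y-a)\le0$.
\item[(II)] If $Z\subseteq\ball_\rho(a)$, then $\norm{y-a}$ is nonincreasing while it exceeds $\rho+\delta$. Indeed, in that case $q\notin Z$, the vector $\dot y$ is a positive multiple of $\pi_Z(q)-q$, and
\[
(\pi_Z(q)-q)^T(y-a)\le\big(\rho+\delta-\norm{y-a}\big)\norm{y-a}<0 .
\]
\end{itemize}
Part (b) follows with $a=c$, from (I) if $\delta\le r$ and from (II) if $\delta>r$.

For Part (a), choose coordinates in which $\pi_Z(y(0))=0$ and $y(0)=(0,R)$, with $R\ge0$. Then $x(t)=(0,(R-t)^+)$. If $R\le5\delta$, let $t_0=0$. Otherwise $Z\subseteq\{w_2\le0\}$, and we let $t_0$ be the first time at which $y_2=5\delta$, or infinity if there is none.

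For $t<t_0$ we have $q_2\ge4\delta$, and $\dot y=-\nu$ for the unit vector $\nu=\nabla d_Z(q)$. Since $\nabla d_Z(0,q_2)=(0,1)$, monotonicity gives $\nu_1q_1\ge0$. So $|y_1|$ cannot increase while it exceeds $\delta$. Hence $|y_1|\le\delta$ and $|q_1|\le2\delta$. By convexity and $d_Z(0)=0$, we have $\nu^Tq\ge d_Z(q)\ge q_2$, that is, $(1-\nu_2)q_2\le\nu_1q_1$. Since $\nu_1^2\le2(1-\nu_2)$,
\[
1-\nu_2\le\frac{2q_1^2}{q_2^2}\le\frac{8\delta^2}{(y_2-\delta)^2}\le\frac12 .
\]
Thus $\dot y_2\le-1/2$, and a change of variables gives
\[
0\le y_2(t)-(R-t)=\int_0^t(1-\nu_2)\,d\tau\le\int_{5\delta}^\infty\frac{16\delta^2}{(s-\delta)^2}\,ds=4\delta .
\]
Therefore $\norm{y(t)-x(t)}\le5\delta$ for $t\le t_0$.

If $t_0$ is finite, then $\norm{y(t_0)}\le6\delta$, and $\norm{x(t)}\le5\delta$ for $t\ge t_0$. If $\delta\le r$, let $a=(\delta/r)c$. Since $0\in Z$, we have $\ball_\delta(a)\subseteq Z$ and $\norm a\le M\delta$. By (I), $\norm{y(t)}\le(2M+6)\delta$ for $t\ge t_0$. If $\delta>r$, then $Z\subseteq\ball_{2M\delta}(0)$, and (II) gives the same bound. In both cases, $\norm{y(t)-x(t)}\le(2M+11)\delta$. \qed

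\section{Proof of Lemma~\ref{lem:line}}\label{app:line}

We compare travel times, and so we first restate \eqref{eq:var} in terms of $g=1/f$.

\begin{claim}\label{cl:recip}
Suppose that $\{f>0\}=(-\infty,b)$. The first inequality in \eqref{eq:var} holds for some $M$ if and only if, for some $M'$,
\begin{equation}\label{eq:varg}
\Var\big(g;(-\infty,x]\big)\le M'g(x)\qquad\text{for all }x<b .
\end{equation}
\end{claim}

\begin{proof}
Assume the first inequality in \eqref{eq:var}. For $x<b$, let $V(x)=\Var(f;[x,b))+\lim_{s\uparrow b}f(s)$. Then $V$ is nonincreasing, $f\le V\le(2M+1)f$, and $|f(x)-f(x')|\le|V(x)-V(x')|$. Hence
\[
|g(x)-g(x')|\le(2M+1)^2\,\big|1/V(x)-1/V(x')\big| .
\]
Since $1/V$ is positive, nondecreasing and at most $g$, \eqref{eq:varg} holds with $M'=(2M+1)^2$. The converse is the same argument, with $f$ and $g$ exchanged and the axis reversed.
\end{proof}

\emph{Necessity.} Suppose that $\omega_f(\delta)\le C\delta$ for all $\delta$. Assume that $f(x)\le0<f(x')$ for some $x<x'$, and let $a$ be the last zero of $f$ before $x'$. The constant $a$ is an unperturbed trajectory, yet one arbitrarily small jump sends the state from $a$ to $x'$ in finite time. This is a contradiction, so $\{f>0\}=(-\infty,b)$ for some $b\in[-\infty,\infty]$.

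Take $a_0<\dots<a_N<b$. Let $s_i$ be the sign of $g(a_i)-g(a_{i-1})$, and let $\Sigma=\sum_i|g(a_i)-g(a_{i-1})|$. Start at $a_0-1$. Use the perturbation $U=-s_i\delta$ while $y=\xt-U$ lies in $[a_{i-1},a_i)$, and $U=0$ otherwise. As $\delta\to0$, the time in which $y$ crosses $[a_0,a_N]$ is
\[
\sum_{i=1}^N\int_{a_{i-1}}^{a_i}g(s-s_i\delta)\,ds=\int_{a_0}^{a_N}g(s)\,ds-\delta\Sigma+o(\delta).
\]
When $y$ reaches $a_N$, the unperturbed trajectory therefore lags behind by $f(a_N)\delta\Sigma+o(\delta)$. Hence $\Sigma\le Cg(a_N)$, which is \eqref{eq:varg}. By Claim~\ref{cl:recip}, the first inequality in \eqref{eq:var} holds. The second follows by reflection.

\emph{Sufficiency.} Assume \eqref{eq:var}, with $\{f>0\}=(-\infty,b)$ and $\{f<0\}=(b',\infty)$. Let $y$ be a $\delta$-path and $x$ an unperturbed trajectory, both starting at $x_0$. The path $y$ can increase only while $y<b+\delta$, and can decrease only while $y>b'-\delta$. So if $b\le x_0\le b'$, then $|y-x_0|\le\delta$ and $x\equiv x_0$.

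By symmetry, it remains to consider $x_0<b$. Then $x_0-\delta\le y\le b+\delta$. The trajectory $x$ reaches each $a\in[x_0,b)$ at time $t(a)=\int_{x_0}^ag$, and if it reaches $b$ it stays there. Set $g=\infty$ on $[b,\infty)$, and let $\overline g(s)$ and $\underline g(s)$ be the maximum and the minimum of $g$ on $[s-\delta,s+\delta]$. Let $m=M'+1$ and $L=2m^2+2$. By \eqref{eq:varg}, $g(s)\le mg(s')$ whenever $s\le s'$. For $a\ge x_0$ with $a+L\delta<b$, it follows that
\begin{equation}\label{eq:osc}
\int_{x_0}^a(\overline g-\underline g)\ \le\ 2\delta\,\Var\big(g;(-\infty,a+\delta]\big)\ \le\ 2\delta m\,g(a+\delta)\ \le\ \int_{a+2\delta}^{a+L\delta}\underline g .
\end{equation}

For such an $a$, we have $\dot y\ge1/\overline g(y)>0$ whenever $y\le a+\delta$. Thus $y\ge a$ from time $\int_{x_0}^a\overline g$ onward, and by \eqref{eq:osc} this time is at most $t(a+L\delta)$. Hence $y(t)\ge a$ whenever $x_0\le a<x(t)-L\delta$. Together with $y\ge x_0-\delta$, this gives $y(t)\ge x(t)-(L+1)\delta$.

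Suppose now that $y(t)>a+(L+1)\delta$, where $a=x(t)$. Then $a+L\delta<b$, and $y$ first reaches $a+L\delta$ strictly before time $t$. Until then $\underline g(y)\dot y\le1$, so this takes a time of at least $\int_{x_0}^{a+L\delta}\underline g$. By \eqref{eq:osc}, the latter is at least $t(a)=t$, a contradiction. We conclude that $|y-x|\le(L+1)\delta$, and $\omega_f(\delta)\le(L+2)\delta$. \qed

\section{Proof of Proposition~\ref{prop:strong}}\label{app:strong}

We use time sharing, as in the treatment of spread systems in \cite{SG}. The difference is that both trajectories are shifted by the same vector, so that the shift cancels in the difference of the perturbations.

Let $\xt_1$ and $\xt_2$ be perturbed trajectories of $G=F*h$ on $[0,T]$, with a common initial state and with $\sup\norm{U_1-U_2}=\delta$. Let $d=\xt_1-\xt_2$ and $y(t)=\int_0^t\big(G(\xt_1)-G(\xt_2)\big)$, so that $\norm{d-y}\le\delta$. Fix $\eta>0$, and divide $[0,T]$ into intervals $[t,t']$ on each of which $y$ stays within $\eta$ of $y(t)$. With $\Theta$ uniform on $[t,t']$ and independent of $X$,
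\[
y(t')-y(t)=(t'-t)\,\E\Big[f\big(\xt_1(\Theta)+X\big)-f\big(\xt_2(\Theta)+X\big)\Big].
\]
The mean of an integrable random vector in $\R^n$ lies in the convex hull of its values. Hence
\[
y(t')-y(t)=\sum_i\tau_i\big(f(p_i)-f(p_i')\big),
\]
where the sum is finite, the $\tau_i\ge0$ add up to $t'-t$, and each $p_i-p_i'$ is a value of $d$ on $[t,t']$.

We now build two piecewise constant perturbed trajectories of $F$. They first rest at a common point, with a common drift, for one unit of time. Then, for each interval in turn, we hold them at $p_i$ and $p_i'$ for a time $\tau_i/m$, with drifts $f(p_i)$ and $f(p_i')$, cycling $m$ times through the indices $i$. For large $m$, the integrated difference of their drifts stays within $2\eta$ of $y(t)$, and it equals $y(t')$ at the end of the interval. Their perturbations thus differ by at most $\delta+3\eta$. At the final time, we place the two trajectories at $\xt_1(T)$ and $\xt_2(T)$, where their perturbations differ by $d(T)-y(T)$. The hypothesis on $F$ gives $\norm{d(T)}\le C(\delta+3\eta)$, and we let $\eta\to0$. \qed

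\end{document}
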